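\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample thresholds for parameterized Douglas--Rachford splitting\\ in low rank matrix recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized Douglas--Rachford splitting with $\alpha\in(1,2)$ adds a ridge term to the objective, and Bian and Zhang found that keeping this term improves matrix completion. We show that it has a price in samples which no step-size removes. Let $M$ be an $n\times n$ matrix of rank $r$, and put $m_*=2nr+4n\|M\|_F^2/\sigma_r(M)^2\ge 6nr$. For fixed $\alpha$ and $m,m_*=o(n^2)$, we prove that $m_*$ is the sharp threshold for the number $m$ of Gaussian measurements. Below it, for every step-size and almost every initial point, the method does not converge to a point near $M$. Above it, for large step-sizes, the method converges locally and linearly to such a point. The classical method, $\alpha=2$, converges locally with $2nr$ measurements. For matrix completion with Gaussian factors we prove the same lower bound when $n\log n\ll m_*\le n^{1+o(1)}$, and we show that it is attained for a class of ill-conditioned matrices.
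\end{abstract}

\noindent\textbf{Key words.} Parameterized Douglas--Rachford splitting; low rank matrix completion; sample complexity; lower bound; instability

\noindent\textbf{AMS subject classifications.} 90C26, 15A83, 65K05, 60B20

\section{Introduction}

The Douglas--Rachford (DR) method \cite{DR,LM} minimizes a sum $f+g$ through the reflections $2\,\mathrm{prox}-I$ of its two terms. In the convex setting, Arag\'on Artacho and Campoy \cite{AC} and Wang and Wang \cite{WW} replaced the factor $2$ by a smaller parameter $\alpha$. Building on Li and Pong \cite{LP}, Bian and Zhang \cite{BZ} carried this parameterized DR (PDR) method over to nonconvex problems. For smooth $f$, $\alpha\in(\frac32,2]$ and a small step-size $\gamma$, they proved that its cluster points are stationary for
\begin{equation}\label{ridge}
f+g+\frac{2-\alpha}{2\gamma}\|\cdot\|^2 .
\end{equation}
The ridge term can be cancelled by subtracting it from $g$, or it can be kept. For low rank matrix completion these are Method 1 and Method 2 of \cite{BZ}. Method 2 outperformed both Method 1 and DR in the experiments there, and this was taken as evidence for the value of the regularization.

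Those experiments start from $10^6$ times the step-size that the theory permits. A large step is unavoidable, because every limit of Method 2 has relative error at least $(2-\alpha)/(2-\alpha+\gamma)$. The merit function arguments of \cite{LP,BZ,TP,DPT} do not reach this regime.

The closest earlier results come from convex duality. Grussler and Giselsson \cite{GG} studied DR for a squared Frobenius norm with a rank constraint. They proved local convergence when the convex relaxation is exact with a strict certificate, and showed that the nonconvex method can have additional fixed points. They did not determine whether these attract. Balcan, Liang, Woodruff and Zhang \cite{BLWZ} proved exactness of the relaxation for matrix completion, with a number of samples that grows with the squared condition number. That is a sufficient condition. Matrix completion itself needs no such factor (see \cite{Ha}), although ordinary spectral initialization can need it \cite{CLY}.

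In this paper we ask how few measurements Method 2 can work with. For an $n\times n$ matrix $M$ of rank $r$ the answer involves two numbers,
\begin{equation}\label{thresholds}
m_0=2nr+4(2-\alpha)^2n\kappa^2,\qquad m_*=2nr+4n\kappa^2,\qquad\text{where }\kappa=\frac{\|M\|_F}{\sigma_r(M)} .
\end{equation}
Fix $\alpha\in(1,2)$, let $n\to\infty$, and take $m$ Gaussian measurements with $m,m_*=o(n^2)$. Call a matrix near $M$ if its spectral distance to $M$ is at most a small constant times $\sigma_r(M)$. Below $m_0$ there is no fixed point near $M$, whatever the step-size. Below $m_*$ such fixed points may exist, but they attract only a null set of initial points. Above $m_*$, for all large $\gamma$, there is a linearly attracting fixed point at distance $O(1/\gamma)$ from $M$.

Thus the threshold does not depend on $\alpha\in(1,2)$, and it jumps at $\alpha=2$, where $2nr$ measurements suffice for local convergence. It grows with the squared condition number. It is never below $6nr$, the asymptotic Gaussian threshold of nuclear norm minimization for $r=o(n)$ \cite{ALMT}. The cause is a deterministic fact: when the measurements see only a small part of every tangent vector, a fixed point is unstable unless it nearly satisfies the optimality condition of the convex relaxation.

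For matrix completion we use the random model of \cite{BZ}, extended to an arbitrary spectrum and with independently sampled entries. We prove both lower bounds, with the same constants, when $n\log n\ll m_*\le n^{1+o(1)}$. We prove the matching upper bound when, in addition, the stable rank is much larger than $\log n$ and $\kappa^2\ge r^5$.

Section \ref{sec:notation} fixes notation and lists the standard results that we use. Section \ref{sec:stability} contains the deterministic analysis. Section \ref{sec:appl} applies it to the two random models, and Section \ref{sec:conclude} discusses what remains open.

\section{Notation and preliminaries}\label{sec:notation}

For a matrix $X$, we write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, $\|X\|_\infty$ for the largest modulus of an entry, and $\|X\|_{2,\infty}$ for the largest norm of a row. Its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ and its pseudoinverse is $X^\dagger$. The Euclidean norm of a vector is $|x|$. We write $x\ll y$ for $x=o(y)$, and \emph{whp} for ``with probability tending to one''. For random quantities, $o(1)$ is meant in probability.

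Let $C(r)$ be the set of $n\times n$ matrices of rank at most $r<n$, and let $\Pi$ be the set-valued Frobenius projection onto it. The matrices of rank exactly $r$ form a connected analytic manifold $\cM$ of dimension $r(2n-r)$. Its tangent space $T(V)$ has the orthogonal complement
$$T(V)^\perp=\{N:V^TN=0,\ NV^T=0\}.$$
By the Eckart--Young theorem, a matrix $V\in C(r)$ belongs to $\Pi(V+N)$ if and only if $V^TN=0$, $NV^T=0$ and $\|N\|\le\sigma_r(V)$. The next lemma is the known curvature formula for $\cM$; see \cite{AMT}.

\begin{lemma}\label{lem:K}
Let $V\in\cM$ and $N=W-V\in T(V)^\perp$. The derivative of $(V,W)\mapsto P_{T(V)}(W-V)$ at this point is $(\xi,\omega)\mapsto P_{T(V)}\omega-K\xi$, where
$$K\xi=\xi-(V^\dagger)^T\xi^TN-N\xi^T(V^\dagger)^T .$$
The operator $K$ is self-adjoint on $T(V)$, with smallest eigenvalue $1-\|N\|/\sigma_r(V)$.
\end{lemma}

\begin{proof}
The formula follows by differentiating $P_{T(V)}X=X-(I-VV^\dagger)X(I-V^\dagger V)$. Take singular value decompositions $V=\sum_{i\le r}\sigma_iu_iv_i^T$ and $N=\sum_{j>r}s_ju_jv_j^T$. For $i,i'\le r<j$, the matrices $u_iv_{i'}^T$ and $u_iv_j^T\pm u_jv_i^T$ form an orthogonal basis of $T(V)$. They are eigenvectors of $K$ with eigenvalues $1$ and $1\mp s_j/\sigma_i$.
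\end{proof}

In particular, on the open set $\cO=\{W:\sigma_r(W)>\sigma_{r+1}(W)\}$, which has full measure, $\Pi$ is an analytic submersion onto $\cM$ with derivative $K^{-1}P_{T(V)}$.

We use the following published results. A Gaussian matrix has independent $N(0,1)$ entries.

\begin{itemize}
\item[(F1)] (Gaussian matrices \cite{DS,Mu,vR}.) Let $\Gamma$ be a $q\times k$ Gaussian matrix with $q\ge k$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt k+t$ of $\sqrt q$. If $q=k\to\infty$ and $j=o(q)$, then $\sigma_j(\Gamma)=(2+o(1))\sqrt q$. Now let $q>k+3$ and $G=\Gamma^T\Gamma$. For a unit vector $x$ we have $1/(x^TG^{-1}x)\sim\chi^2_{q-k+1}$. The diagonal entries of $\Gamma G^{-1}\Gamma^T$ have the law $\mathrm{Beta}(\frac k2,\frac{q-k}2)$, and
$$\E G^{-1}=\frac{I}{q-k-1},\qquad \E G^{-2}=\frac{(q-1)I}{(q-k)(q-k-1)(q-k-3)} .$$
\item[(F2)] (Gordon \cite{Go}.) Let $\phi$ be a norm on $\R^q$ with $\phi\le b|\cdot|$, and let $\Gamma$ be $q\times k$ Gaussian. With probability at least $1-e^{-t^2/2}$, $\min_{|y|=1}\phi(\Gamma y)\ge\E\phi(\Gamma e_1)-b(\sqrt k+t)$.
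\item[(F3)] (Lata\l a, van Handel and Youssef \cite{LHY}.) Let the $n\times n$ matrix $X$ have independent centered entries bounded by $b$, whose variances sum to at most $v$ in every row and column. For fixed $\varepsilon>0$, whp $\|X\|\le(2+\varepsilon)\sqrt v+C_\varepsilon b\sqrt{\log n}$.
\item[(F4)] (Matrix Bernstein inequality \cite{Tr}.) Let $X_e$ be independent centered matrices with at most $n^2$ rows and columns. Suppose that $\|X_e\|\le b$, $\|\sum\E X_eX_e^T\|\le v$ and $\|\sum\E X_e^TX_e\|\le v$. With probability at least $1-n^{-3}$, $\|\sum X_e\|\le C(\sqrt{v\log n}+b\log n)$.
\item[(F5)] (Sidorenko's inequality for trees \cite{Si}.) Let $S$ be a nonnegative $n\times n$ matrix, and fix a rooted tree with $k$ edges. Map its even levels to rows and its odd levels to columns, and weight each such map by the product of the entries of $S$ on the edges. The total weight is at least $n(n^{-1}\sum_{ij}S_{ij})^k$.
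\end{itemize}

\section{The PDR algorithm with a rank constraint and its stability}\label{sec:stability}

Let $M\in\cM$, let $P$ be the orthogonal projector onto a subspace $\cS\subset\R^{n\times n}$, and put $P^\perp=I-P$. We consider
\begin{equation}\label{model}
\min_X\ \tfrac12\|P(X-M)\|_F^2+I_{C(r)}(X),
\end{equation}
where $I_{C(r)}$ is the indicator function. In matrix completion, $\cS$ consists of the matrices supported on the set $\Omega$ of observed entries. Throughout,
$$a=\alpha-1,\qquad\beta=2-\alpha=1-a,\qquad\tau=\frac{\gamma}{1+\gamma}.$$

\medskip\noindent\textbf{Algorithm 1} (PDR for \eqref{model}; Method 2 of \cite{BZ}).

\noindent\textbf{Step 0.} Fix $\alpha\in(1,2)$, $\gamma>0$ and $X^0\in\R^{n\times n}$.

\noindent\textbf{Step 1.} For $t=0,1,\dots$, compute
\begin{equation}\label{alg}
\begin{cases}
U^{t+1}=X^t+\tau P(M-X^t),\\
V^{t+1}\in\Pi(\alpha U^{t+1}-X^t),\\
X^{t+1}=X^t+V^{t+1}-U^{t+1}.
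\end{cases}
\end{equation}

Put $Y^{t+1}=U^{t+1}-X^t\in\cS$. Then $X^t=V^t-Y^t$ for $t\ge1$, and one step $(V,Y)\mapsto(V^+,Y^+)$ reads
\begin{equation}\label{step}
Y^+=\tau\big(Y+P(M-V)\big),\qquad V^+\in\Pi(W),\qquad W=a(V-Y)+\alpha Y^+ .
\end{equation}
If $V^t$ converges, then so does $Y^t$, because $\tau<1$. The limit is a fixed point of \eqref{step}, because $\Pi$ has a closed graph. We begin with the fixed points; \eqref{fixed} is the analogue for PDR of \cite[Theorem 2]{GG}.

\begin{lemma}\label{lem:fixed}
A pair $(V,Y)\in C(r)\times\cS$ is a fixed point if and only if
\begin{equation}\label{fixed}
Y=\gamma P(M-V)=\beta V+N,\qquad V^TN=0,\quad NV^T=0,\quad\|N\|\le\sigma_r(V).
\end{equation}
In that case $\|V-M\|_F\ge\frac{\beta}{\beta+\gamma}\|M\|_F$, and if $V\ne0$,
\begin{equation}\label{crude}
\frac{\|PV\|_F^2}{\|V\|_F^2}\ge\frac{\beta^2\|V\|_F^2}{\beta^2\|V\|_F^2+n\sigma_r(V)^2}.
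\end{equation}
\end{lemma}

\begin{proof}
With $Y^+=Y$, the first equation of \eqref{step} says $Y=\gamma P(M-V)$, and $W=aV+Y=V+(Y-\beta V)$. The Eckart--Young theorem gives \eqref{fixed}. The first bound follows from $\beta\|V\|_F\le\|Y\|_F\le\gamma\|V-M\|_F$. The second follows from $\beta\|V\|_F^2=\ip{Y}{PV}$ and $\|Y\|_F^2\le\beta^2\|V\|_F^2+n\sigma_r(V)^2$.
\end{proof}

For a fixed point of rank $r$, and for any $V\in\cM$, respectively, define
$$\rho(V)=\frac{\|N\|}{\sigma_r(V)}\in[0,1],\qquad\chi(V)=\max\{\|P\xi\|_F:\xi\in T(V),\ \|\xi\|_F=1\}.$$
To pass from local instability to a statement about all initial points, we need a mild nondegeneracy condition.

\begin{assumption}\label{ass}
The largest rank $q$ of a matrix in $\cS$ is at least $2r$, and some matrix in $\cS$ has $q$ distinct nonzero singular values.
\end{assumption}

\begin{remark}\label{rem:matching}
In matrix completion, view $\Omega$ as a bipartite graph between rows and columns. A nonzero minor yields a matching, and a maximum matching can be given distinct positive weights. So Assumption \ref{ass} holds as soon as $\Omega$ contains a matching of size $2r$.
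\end{remark}

\begin{theorem}[Stable and unstable fixed points]\label{thm:stab}
Let $\alpha\in(1,2)$ and $\gamma>0$.
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{ass} holds and $\gamma\ne a$. Then for Lebesgue almost every $X^0$, if $V^t$ converges to a matrix $V$ of rank $r$, we have
$$\rho(V)\le\beta+2\chi(V).$$
\item[(ii)] Let $(V,Y)$ be a fixed point of rank $r$ with $\rho(V)<\beta$ and $\chi(V)^2\le a$. Then $V^t\to V$ linearly for every $X^0$ in a neighborhood of $V-Y$.
\end{itemize}
\end{theorem}

\begin{remark}
The inequality $\rho\le\beta$ is the optimality condition for the convex relaxation of \eqref{ridge}, in which $I_{C(r)}+\frac{\beta}{2\gamma}\|\cdot\|_F^2$ is replaced by its convex envelope \cite{GG,BLWZ}. A fixed point only needs $\rho\le1$. When $\chi$ is small, part (i) shows that almost none of this extra room can be used.
\end{remark}

The proof of (i) follows the pattern of saddle avoidance arguments \cite{Lee}. However, \eqref{alg} is not continuous and need not be locally invertible, and a fixed point with $\rho=1$ lies on a discontinuity. The next lemma replaces invertibility.

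\begin{lemma}\label{lem:null}
Suppose that Assumption \ref{ass} holds, $\gamma\ne a$, and $\chi(V_0)<1$ for some $V_0\in\cM$. Let $\mathcal Z\subset\cM\times\cS$ be a null set. For almost every $X^0$, the sequence $(V^t,Y^t)_{t\ge1}$ is unique, stays in $\cM\times\cS$, and never enters $\mathcal Z$.
\end{lemma}

\begin{proof}
Preimages of null sets under submersions are null. It therefore suffices to show that $X^0\mapsto(V^1,Y^1)$ and the map \eqref{step} are single-valued submersions into $\cM\times\cS$ on open sets of full measure. Put $c=\alpha\tau-a=(\gamma-a)/(1+\gamma)\ne0$.

\textbf{Step 1.} \emph{The first iteration.} The matrix $W=aP^\perp X^0-cPX^0+\alpha\tau PM$ that is projected is an invertible affine function of $X^0$. Varying $X^0$ along $\cS$ moves $Y^1$ in every direction. Varying it along $\cS^\perp$ fixes $Y^1$, and for $W\in\cO$ it moves $V^1$ through $aK^{-1}P_{T(V^1)}P^\perp$. This operator is onto when $\chi(V^1)<1$. The set $\{\chi=1\}$ is the zero set of the analytic function $\det(P_{T(V)}P^\perp|_{T(V)})$, which is nonzero at $V_0$. Hence this set is null in $\cM$, and so is its preimage under $\Pi$ in $\cO$.

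\textbf{Step 2.} \emph{Ties have codimension two.} In \eqref{step} we have $W=aV+B$ with $B=cY+\alpha\tau P(M-V)\in\cS$. Since $c\neq0$, we may use $(V,B)$ as coordinates. The constant term and the discriminant of $\lambda^{q-n}\det(\lambda I-B^TB)$ are polynomials in $B\in\cS$, and neither vanishes identically. So almost every $B$ has rank $q\ge2r$ and simple nonzero singular values. Fix such a $B$. We claim that the closed semialgebraic set
$$\mathcal E_B=\{V\in\cM:aV+B\notin\cO\}$$
has codimension at least two.

Otherwise it contains a smooth hypersurface of $\cM$ on which the multiplicities of the singular values of $W$ are constant. Take a point $V$ on it. Since $\operatorname{rank}W\ge q-r\ge r$, the value $\sigma=\sigma_r(W)$ is positive, and it has multiplicity $k\ge2$. Let $E,F\in\R^{n\times k}$ hold the corresponding left and right singular vectors. In a direction $\xi$, the derivatives of these $k$ singular values are the eigenvalues of the symmetric part of $aE^T\xi F$. For $\xi$ tangent to the hypersurface, this symmetric part must be a multiple of $I$.

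Consequently, for symmetric traceless $J\in\R^{k\times k}$, the matrix $P_{T(V)}(EJF^T)$ lies on the normal line of the hypersurface. Such $J$ form a space of dimension at least two, so $EJF^T\in T(V)^\perp$ for some $J\ne0$. This means $VFJ=0$ and $V^TEJ=0$. For $x$ in the range of $J$ we obtain $BFx=\sigma Ex$ and $B^TEx=\sigma Fx$. A nonzero symmetric traceless matrix has rank at least two. Thus $\sigma$ is a multiple singular value of $B$, a contradiction.

\textbf{Step 3.} \emph{The later iterations.} By Step 2, $\cM\setminus\mathcal E_B$ is connected and has full measure. A variation $\xi$ of $V$ with $Y^+$ held fixed changes $W$ by $aP^\perp\xi$. So the derivative of \eqref{step} is invertible exactly when $P_{T(V^+)}P^\perp$ is injective on $T(V)$. Failure of injectivity is the vanishing of an analytic function on $\cM\setminus\mathcal E_B$. For $V=sV_0$ and $s\to\infty$, we have $W\in\cO$ and $V^+/s\to aV_0$. Since $\chi(V_0)<1$, injectivity holds for large $s$. It therefore holds for almost every $V$, and Fubini's theorem completes the proof.
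\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $(V,Y)$ be a fixed point of rank $r$. Write $T=T(V)$ and $H=P_TP|_T$, so that $0\preceq H\preceq\chi^2I$.

\textbf{Step 1.} \emph{Linearization.} Every step satisfies $P_{T(V^+)}(W-V^+)=0$. By Lemma \ref{lem:K}, this equation and the update of $Y$ linearize to
\begin{equation}\label{lin}
\eta^+=\tau(\eta-P\xi),\qquad K\xi^+=P_T\big(a(\xi-\eta)+\alpha\eta^+\big),
\end{equation}
where $(\xi,\eta),(\xi^+,\eta^+)\in T\times\cS$. Look for a nonzero complex solution with $(\xi,\eta)=\zeta(\xi^+,\eta^+)$ and $|\zeta|\le1$. The first equation gives $\eta^+=-\tau\zeta P\xi^+/(1-\tau\zeta)$. So such a solution exists if and only if
\begin{equation}\label{pencil}
Q(\zeta)=(1-\tau\zeta)(K-a\zeta I)+\tau\zeta(\alpha-a\zeta)H
\end{equation}
is singular.

\textbf{Step 2.} \emph{Proof of} (ii). Here $K\succ aI$, and \eqref{step} is analytic near the fixed point. Suppose that its derivative has an eigenvalue $z$ with $|z|\ge1$. Pairing $Q(1/z)$ with a unit vector in its kernel gives
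$$\varphi(z):=(z-\tau)(kz-a)+\tau(\alpha z-a)h=0$$
for some real numbers $k>a$ and $0\le h\le a$. The product of the roots of $\varphi$ is $a\tau(1-h)/k\in(0,1)$. Moreover,
$$\varphi(1)=(1-\tau)(k-a)+\tau h>0,\qquad\varphi(-1)=(1+\tau)(k+a)-\tau(2a+1)h>4a\tau-3a\tau>0 .$$
Hence both roots lie in the open unit disk, a contradiction. The derivative has spectral radius less than one. Since $(V^1,Y^1)$ is continuous in $X^0$ near $V-Y$, (ii) follows.

\textbf{Step 3.} \emph{If $\nu:=\rho-\beta>2\chi$, then $Q(\zeta)$ is singular for some $\zeta\in[0,1)$.} Note that $\nu\le a<1$. Let $\xi$ be a unit eigenvector of $K$ for the eigenvalue $1-\rho=a-\nu$, and put $\zeta_0=1-\nu/2$. Then
$$1-\tau\zeta_0\ge\nu/2,\qquad a-\nu-a\zeta_0\le-\nu/2,\qquad\zeta_0(\alpha-a\zeta_0)=\zeta_0+a\zeta_0(1-\zeta_0)\le1 .$$
Thus $\ip{Q(\zeta_0)\xi}{\xi}\le-\nu^2/4+\chi^2<0$. Since $Q(0)=K\succeq0$, the smallest eigenvalue of $Q(\zeta)$ vanishes somewhere in $[0,\zeta_0)$.

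\textbf{Step 4.} \emph{Such a fixed point has a neighborhood in which only a null set of states can stay forever.} We run the iteration backwards. Given $(V^+,Y^+)$, substitute $Y=Y^+/\tau-P(M-V)$ in $P_TP_{T(V^+)}(W-V^+)=0$. At the fixed point, the derivative of this equation with respect to $V$ is $a(I-H)$. It is invertible because $\chi<\frac12$. By the implicit function theorem, there is a $C^1$ map $\Psi$ such that $(V,Y)=\Psi(V^+,Y^+)$ whenever two consecutive states are near the fixed point. This holds also when $\rho=1$. The derivative $D\Psi$ at the fixed point is determined by \eqref{lin}, so it has an eigenvalue in $[0,1)$ by Step 3.

Work in a chart, and split the space into invariant subspaces $E_1\oplus E_2$ of $D\Psi$, where $E_1\ne\{0\}$ belongs to the eigenvalues of modulus less than one. Choose norms and constants $\lambda_1<\lambda_2<1$ such that $|D\Psi x|\le\lambda_1|x|$ on $E_1$ and $|D\Psi x|\ge\lambda_2|x|$ on $E_2$. Choose a bounded neighborhood on which $\Psi-D\Psi$ is $\epsilon$-Lipschitz for the maximum of the two norms, with $\lambda_1+\epsilon<\lambda_2-\epsilon$.

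Let $(x_t,y_t)\in E_1\oplus E_2$ be the difference of two orbits that stay in this neighborhood. If $|y_{t+1}|\ge|x_{t+1}|$, then
$$|y_t|\ge(\lambda_2-\epsilon)|y_{t+1}|\ge(\lambda_1+\epsilon)|y_{t+1}|\ge|x_t| .$$
So $|x_0|>|y_0|$ would imply $|x_t|>|y_t|$ for all $t$. It would follow that $|x_t|\le(\lambda_1+\epsilon)|x_{t+1}|$ for all $t$, contradicting boundedness. Hence $|x_0|\le|y_0|$. The initial states of these orbits lie on a Lipschitz graph over $E_2$, which is a null set.

\textbf{Step 5.} \emph{Proof of} (i). If no fixed point has $\rho>\beta+2\chi$, there is nothing to prove. Otherwise any one of them serves as $V_0$ in Lemma \ref{lem:null}. Cover all of them by countably many neighborhoods from Step 4, and let $\mathcal Z$ be the union of the corresponding null sets. A sequence that converges to one of these fixed points must enter $\mathcal Z$. Lemma \ref{lem:null} now gives (i).
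\end{proof}

\section{Applications}\label{sec:appl}

We consider two random models. In both, $n\to\infty$, the rank and the spectrum may depend on $n$, and $m_0,m_*$ are given by \eqref{thresholds}.

\begin{itemize}
\item[(G)] \emph{Gaussian measurements.} The matrix $M\in\cM$ is arbitrary subject to $m_*=o(n^2)$, and $\cS$ is spanned by $m$ independent Gaussian matrices. The smooth term of \eqref{model} is then half the squared distance to the set of matrices that fit the measurements.
\item[(C)] \emph{Matrix completion.} We have $M=L\Sigma R^T$, where $L,R$ are independent $n\times r$ Gaussian matrices and $\Sigma$ is a deterministic positive diagonal matrix. Each entry is observed independently with probability $p=m/n^2$. We put $\kappa=\|\Sigma\|_F/\sigma_r(\Sigma)$ and assume $n\log n\ll m_*\le n^{1+o(1)}$.
\end{itemize}
In (C), (F1) gives $\|M\|_F/\sigma_r(M)=(1+o(1))\kappa$. The experiments of \cite{BZ} use $\Sigma=I$. For the upper bound in (C) we also require
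\begin{equation}\label{extra}
\|\Sigma\|_F^2/\|\Sigma\|^2\gg\log n,\qquad\kappa^2\ge r^5 .
\end{equation}
An example is $r=\lceil\log^2n\rceil$ and $\Sigma=\operatorname{diag}(1,\dots,1,r^{-3})$.

Given $\gamma$, call $X^0$ \emph{$\delta$-successful} if some sequence $V^t$ generated from it by \eqref{alg} converges to a matrix $V$ with $\|V-M\|\le\delta\sigma_r(M)$.

\begin{theorem}[Sample threshold]\label{thm:main}
Fix $\alpha\in(1,2)$ and $\varepsilon\in(0,1)$. There is $\delta=\delta(\alpha,\varepsilon)>0$ such that the following statements hold whp in models \textup{(G)} and \textup{(C)}.
\begin{itemize}
\item[(i)] If $m\le(1-\varepsilon)m_0$, then for every $\gamma>0$ no initial point is $\delta$-successful.
\item[(ii)] If $m\le(1-\varepsilon)m_*$, then for every $\gamma>0$ the $\delta$-successful initial points form a Lebesgue null set.
\item[(iii)] Let $(1+\varepsilon)m_*\le m=o(n^2)$, and in model \textup{(C)} assume \eqref{extra}. Then for all sufficiently large $\gamma$ there is a fixed point $(V_\gamma,Y_\gamma)$ such that $V^t\to V_\gamma$ linearly for all $X^0$ near $V_\gamma-Y_\gamma$. Moreover $\|V_\gamma-M\|=O(1/\gamma)$ as $\gamma\to\infty$.
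\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
\begin{itemize}
\item[1.] The obstruction comes from the ridge term. Method 1 of \cite{BZ} replaces $\Pi(W)$ by $\Pi(W/a)$, and for $\alpha=2$ it is DR. It has the fixed point $(M,0)$, where \eqref{lin} holds with $K=aI$. Step 2 above applies with $k=a$ and $h>0$. It gives local linear convergence to $M$ for every $\gamma$, provided that $P$ is injective on $T(M)$ and $\chi(M)^2\le a$. In (G) these conditions hold whp when $r(2n-r)\le m=o(n^2)$.
\item[2.] The halving rule for $\gamma$ in \cite{BZ} changes the step-size finitely often, within a fixed finite list of values. Part (i) applies to it directly. So does (ii) if $a$ is not on the list, since there are countably many schedules and the proof of Lemma \ref{lem:null} treats each step separately.
\end{itemize}
\end{remark}

All the probability is contained in the next proposition, which is proved in Sections \ref{sec:gauss} and \ref{sec:mc}. From now on $d=m/n$, $T=T(M)$ and $H=P_TP|_T$.

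\begin{proposition}\label{prop}
In both models the following statements hold.
\begin{itemize}
\item[(a)] For $\varepsilon'\in(0,1)$ and $s_0\in(0,\frac12)$ there is $\delta'=\delta'(\varepsilon',s_0)>0$ with this property. If $m=\Theta(m_*)$ and $r\le s_0d$, then whp every $Y\in\cS$ with $\|P_TY-M\|_F\le\delta'\|M\|_F$ satisfies
$$\|P_{T^\perp}Y\|\ge(2-\varepsilon')\frac{\|M\|_F}{\sqrt{d-2r}} .$$
\item[(b)] If $nr\le m\le m_*$, then $\chi(M)=o(1)$ and Assumption \ref{ass} holds whp.
\item[(c)] Under the hypotheses of Theorem \ref{thm:main}(iii), $\chi(M)=o(1)$. Moreover, whp $H$ is invertible and $N_*=PH^{-1}M-M$ satisfies $\|N_*\|<\sigma_r(M)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1.} \emph{A lower bound on $\rho$.} Put $\omega=\beta$ in case (i) and $\omega=1$ in case (ii). We may decrease $\varepsilon$ so that $(1-\varepsilon)(2+4\beta^2)>2$. By adding measurements, embed $\cS$ in a space from the same model with
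$$m'=\lfloor(1-\varepsilon)(2nr+4\omega^2n\kappa^2)\rfloor .$$
Since $\kappa^2\ge r$, Proposition \ref{prop}(a) applies to this larger space with $\varepsilon'=\varepsilon/8$ and some $s_0=s_0(\alpha,\varepsilon)$. Also $m'/n-2r\le4(1-\varepsilon)\omega^2\kappa^2$.

Write $\sigma=\sigma_r(M)$. Let $(V,Y)$ be a fixed point, for any $\gamma$, with $\|V-M\|\le\delta\sigma$ and $\delta\le\frac12$. Then $V$ has rank $r$, $|\sigma_r(V)-\sigma|\le\delta\sigma$, and $\|V-M\|_F\le\sqrt{2r}\,\delta\sigma\le2\delta\|M\|_F$. From $M^TN=(M-V)^TN$ we get $\|MM^\dagger N\|\le\delta\|N\|$, and likewise $\|NM^\dagger M\|\le\delta\|N\|$. Hence $\|P_TN\|_F\le2\sqrt r\,\delta\|N\|\le3\delta\|M\|_F$. So $Y/\beta=V+N/\beta$ satisfies
$$\|P_T(Y/\beta)-M\|_F\le\frac{5\delta}{\beta}\|M\|_F,\qquad\|P_{T^\perp}(Y/\beta)\|\le\delta\sigma+\frac{\|N\|}{\beta}.$$
For small $\delta$, Proposition \ref{prop}(a) gives $\delta\sigma+\|N\|/\beta\ge(1+\varepsilon/3)\sigma/\omega$. After decreasing $\delta$ once more,
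\begin{equation}\label{rholower}
\rho(V)\ge(1+\varepsilon/4)\,\beta/\omega .
\end{equation}
For $\omega=\beta$ this contradicts $\rho\le1$, which proves (i).

\textbf{Step 2.} \emph{Proof of} (ii). If $m\le nr$, apply (i) with $\varepsilon=\frac12$. Otherwise Proposition \ref{prop}(b) applies. For $V$ as above,
$$\|(I-MM^\dagger)VV^\dagger\|=\|(I-MM^\dagger)(V-M)V^\dagger\|\le2\delta,$$
and the same bound holds for the row spaces. Therefore $\|P_{T^\perp}\xi\|_F\le4\delta\|\xi\|_F$ for $\xi\in T(V)$, and $\chi(V)\le\chi(M)+4\delta$. For small $\delta$ and large $n$, \eqref{rholower} with $\omega=1$ gives $\rho(V)>\beta+2\chi(V)$. By Lemma \ref{lem:fixed}, such a fixed point exists only if $\beta/(\beta+\gamma)\le2\delta$. For small $\delta$ this forces $\gamma>1>a$. Theorem \ref{thm:stab}(i) now gives (ii).

\textbf{Step 3.} \emph{Proof of} (iii). The vector field $V\mapsto P_{T(V)}\big(P(V-M)+\lambda V\big)$ on $\cM$ vanishes at $M$ for $\lambda=0$, with invertible derivative $H$. For $\lambda=\beta/\gamma$ and large $\gamma$, the implicit function theorem gives a zero
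$$V_\gamma=M-\frac\beta\gamma H^{-1}M+O(\gamma^{-2}).$$
Put $Y_\gamma=\gamma P(M-V_\gamma)$. Then $Y_\gamma-\beta V_\gamma$ lies in $T(V_\gamma)^\perp$ and tends to $\beta N_*$. By Proposition \ref{prop}(c) and Lemma \ref{lem:fixed}, for large $\gamma$ we obtain a fixed point with $\rho<\beta$ and $\chi^2\le a$. Apply Theorem \ref{thm:stab}(ii).
\end{proof}

\subsection{Low rank feasibility with Gaussian measurements}\label{sec:gauss}

\begin{proof}[Proof of Proposition \ref{prop} in model \textup{(G)}]
Write $\cS$ as the range of a Gaussian map $\Gamma:\R^m\to\R^{n\times n}$. The blocks $\Gamma_1=P_T\Gamma$ and $\Gamma_2=P_{T^\perp}\Gamma$ are independent and Gaussian. Let $D=\dim T=2nr-r^2$, and note that $r=o(n)$. By (F1), whp
$$\chi(M)=\|P_T|_{\cS}\|\le\frac{\|\Gamma_1\|}{\sigma_m(\Gamma)}\le\frac{C(\sqrt m+\sqrt D)}{n}=o(1).$$
A Gaussian matrix almost surely has $n$ distinct nonzero singular values. This proves (b).

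In (a) and (c), the ratio $D/m$ is bounded away from one. By (F1), whp $\Gamma_1$ is onto with bounded condition number, and $y_0=\Gamma_1^\dagger M$ satisfies
\begin{equation}\label{y0}
\sqrt n\,|y_0|=(1+o(1))\frac{\sqrt n\,\|M\|_F}{\sqrt{m-D+1}}=(1+o(1))\frac{\|M\|_F}{\sqrt{d-2r}} .
\end{equation}

For (a), write $Y=\Gamma y$. Then $|y|\ge|\Gamma_1^\dagger\Gamma_1y|\ge(1-C\delta')|y_0|$, with $C=C(s_0)$. Choose $k$ with $d\ll k\ll n$, and let $\phi$ be the mean of the $k$ largest singular values. This is a norm with $\phi\le k^{-1/2}\|\cdot\|_F$. By (F1) and (F2),
$$\min_{|y|=1}\|\Gamma_2y\|\ge\min_{|y|=1}\phi(\Gamma_2y)\ge(2-o(1))\sqrt n-2\sqrt{m/k}=(2-o(1))\sqrt n .$$
Together with \eqref{y0}, this proves (a).

For (c), $H$ is invertible because $\Gamma_1$ is onto. The matrix $PH^{-1}M=M+N_*$ is orthogonal to $\cS\cap T^\perp$. It therefore has the least Frobenius norm among all $Y\in\cS$ with $P_TY=M$, and
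$$\|N_*\|_F\le\|\Gamma_2y_0\|_F=(1+o(1))\,n|y_0| .$$
The law of $\cS$ is invariant under the orthogonal group of $T^\perp$, so $N_*/\|N_*\|_F$ is uniform on the unit sphere of $T^\perp$. By (F1), $\|N_*\|=(2+o(1))\|N_*\|_F/\sqrt n$. Since $d-2r\ge4(1+\varepsilon)\kappa^2$, \eqref{y0} gives $\|N_*\|\le(1+o(1))\sigma_r(M)/\sqrt{1+\varepsilon}$.
\end{proof}

Between the number of degrees of freedom and the threshold, a large step-size destroys convergence altogether.

\begin{corollary}\label{cor}
In model \textup{(G)}, fix $\alpha\in(1,2)$ and $\varepsilon\in(0,1)$, and let $r(2n-r)<m\le(1-\varepsilon)m_*$. Then whp $M$ is the only minimizer of \eqref{model}, and for every sufficiently large $\gamma$ and almost every $X^0$ the sequence $V^t$ does not converge.
\end{corollary}

\begin{proof}
The semialgebraic sets $C(r)$ and $C(r)-M$ have dimension less than $m$. So the generic subspace $\cS^\perp$, of codimension $m$, meets each of them only at $0$. This gives uniqueness, and also $\|PV\|_F\ge c\|V\|_F$ on $C(r)$ for some $c>0$. By \eqref{fixed}, all fixed points satisfy $\gamma\|P(V-M)\|_F\le(1+\sqrt n)\|V\|_F$. Hence they remain bounded as $\gamma\to\infty$, and they tend uniformly to $M$. Apply Theorem \ref{thm:main}(ii).
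\end{proof}

\subsection{Low rank matrix completion}\label{sec:mc}

Normalize $\|\Sigma\|_F=1$, and let $u_i,v_j\in\R^r$ be the rows of $L,R$. By (F1), $L^TL/n$ and $R^TR/n$ equal $I+o(1)$ in spectral norm. In particular $\|M\|_F=(1+o(1))n$ and $\sum_i|\Sigma u_i|^2=(1+o(1))n$. Let $E,F\in\R^{n\times r}$ be orthonormal bases of the column spaces of $L,R$. We view $\Omega$ as a bipartite graph, with degrees $d_i$.

\begin{proof}[Proof of Proposition \ref{prop}\textup{(b)}]
Whp all degrees are at most $n^{o(1)}$, and all rows of $E,F$ have squared norm at most $C(r+\log n)/n=n^{-1+o(1)}$. By the Cauchy--Schwarz inequality in each entry, $\|P(AF^T)\|_F^2\le n^{-1+o(1)}\|A\|_F^2$, and similarly for $EB^T$. Every element of $T$ is an orthogonal sum of two such matrices, so $\chi(M)=o(1)$. Whp $\Omega$ has at least $nr/2$ edges. A greedy matching then has size at least $rn^{1-o(1)}\ge2r$, and Remark \ref{rem:matching} applies.
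\end{proof}

For (a) there is no rotational invariance, and $Y$ may depend on $\Omega$ in any way. We first bound the Frobenius norm of the small entries of $Y$ from below, by testing against sums over non-backtracking paths. This is in the spirit of the local constructions of \cite{FM}, and it produces the term $2r$. A trace argument of Alon--Boppana type then produces the factor $2$; see \cite{ST} for a related bound on weighted graphs.

\begin{proof}[Proof of Proposition \ref{prop}\textup{(a)}]
Put $s=r/d\le s_0$ and $\theta=s/(1-s)$. Fix integers $\ell,k$ and a number $\eta>0$, to be chosen at the end. Call an edge \emph{regular} if the vertices within distance $\max\{\ell+1,k\}$ of it induce a tree. Since $d\gg\log n$, whp all degrees are $(1+o(1))d$. The expected number of cycles of bounded length is $d^{O(1)}$, so whp only $n^{o(1)}$ edges are irregular. We condition on such an $\Omega$.

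On $\R^\Omega$ use the inner product $\ip{x}{y}_\Omega=(nd)^{-1}\sum_ex_ey_e$. For a row $i$, let $R_i$ be the matrix with rows $v_j^T$, $ij\in\Omega$, and put
$$G_i=R_i^TR_i,\qquad G_{ij}=G_i-v_jv_j^T,\qquad h_{ij}=v_j^TG_i^{-1}v_j .$$
By (F1) and a union bound, whp, uniformly over all edges,
\begin{equation}\label{local}
G_{ij}\succeq\frac d{16}I,\qquad h_{ij}=s+o(1),\qquad v_j^TG_i^{-1}=(1-h_{ij})v_j^TG_{ij}^{-1}.
\end{equation}
The last identity is the Sherman--Morrison formula. Let $Q_1$ be the orthogonal projector on $\R^\Omega$ that acts as $R_iG_i^{-1}R_i^T$ on the edges at row $i$. Define $Q_2$ in the same way from the columns and the vectors $u_i$. For $\nu=1,2$ put
$$A_\nu=-\frac{Q_\nu-\operatorname{diag}Q_\nu}{1-s}.$$
By \eqref{local}, in operator norm,
\begin{equation}\label{Asq}
A_\nu=\frac{sI-Q_\nu}{1-s}+o(1),\qquad A_\nu^2=\theta I-(1-\theta)A_\nu+o(1).
\end{equation}
Define vectors in $\R^\Omega$ by
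$$\mu_{ij}=M_{ij},\qquad x^0_{ij}=v_j^T\big((d_i-r-2)G_{ij}^{-1}-I\big)\Sigma u_i,$$
and define $z^0$ like $x^0$ with rows and columns exchanged. Apply the two operators alternately:
$$x^1=A_2x^0,\quad x^2=A_1x^1,\quad\dots,\qquad z^1=A_1z^0,\quad z^2=A_2z^1,\quad\dots .$$
Our test vector is $w=\mu+\sum_{q=0}^{\ell}(x^q+z^q)$.

\textbf{Step 1.} \emph{The summands of $w$ have pairwise inner products $o(1)$. Moreover $\|\mu\|_\Omega^2=1+o(1)$, and both $\|x^q\|_\Omega^2$ and $\|z^q\|_\Omega^2$ equal $\theta^{q+1}+o(1)$.}

The entry of any summand at an edge $e$ depends only on the Gaussian vectors within distance $\ell+1$ of $e$. Its fourth moment is at most $d^{O(1)}$, by (F1) and because the entries of $A_\nu$ are bounded by $2$. Thus each inner product has variance at most $d^{O(1)}/n=o(1)$, and the irregular edges contribute $o(1)$ to its mean. It remains to compute expectations at a regular edge $e$.

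Let $\mathcal F_q$ be generated by the vectors within distance $q$ of $e$. Since $A_\nu$ has zero diagonal, $x^q_e$ is a sum over non-backtracking paths. Each term is an $\mathcal F_q$-measurable coefficient times some $x^0_{ij}$, where the row $i$ is at distance $q$ from $e$ and $G_{ij}$ is built from vectors $v$ at distance $q+1$. By (F1), $\E G_{ij}^{-1}=I/(d_i-r-2)$. Hence $x_e^q$ is $\mathcal F_{q+1}$-measurable and $\E[x^q_e\mid\mathcal F_q]=0$. The same holds for $z_e^q$, with vectors $u$ at distance $q+1$. In particular $x^q_e$ and $z^q_e$ are conditionally independent given $\mathcal F_q$. As $\mu_e$ is $\mathcal F_0$-measurable, all mixed expectations vanish.

Next, $\E\mu_e^2=1$. The formula for $\E G^{-2}$ gives $\E(x_e^0)^2=(1-s)^{-1}-1+o(1)=\theta+o(1)$. Finally, \eqref{Asq} gives
$$\|x^{q+1}\|_\Omega^2=\theta\|x^q\|_\Omega^2-(1-\theta)\ip{x^q}{x^{q+1}}_\Omega+o(1)=\theta\|x^q\|_\Omega^2+o(1).$$
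The vectors $z^q$ are treated in the same way.

\textbf{Step 2.} \emph{For each constant $C_0$, we have $\|1_Sw\|_\Omega=o(1)$, uniformly over all sets $S$ of regular edges with maximum degree at most $C_0$.}

Both $\mu_{ij}$ and $x^0_{ij}$ have the form $v_j^Tb$, where $b$ is independent of $v_j$ and, by \eqref{local}, $|b|\le C|\Sigma u_i|$. By a union bound, whp their squares are at most $C|\Sigma u_i|^2\log n$ on all edges. The sum over $S$ is $O(n\log n)=o(nd)$.

Consider a summand $A_1x$, where $x$ is the preceding vector in its sequence. By \eqref{local},
$$(A_1x)_{ij}=-\frac{1-h_{ij}}{1-s}\,v_j^Tb,\qquad b=G_{ij}^{-1}\sum_{j'\ne j:\ ij'\in\Omega}v_{j'}x_{ij'},\qquad|b|^2\le\frac{16}d\sum_{j':\ ij'\in\Omega}x_{ij'}^2 .$$
For a regular edge $ij$, the vector $b$ involves only $u_i$ and the branches at $i$ that avoid $j$. So it is independent of $v_j$, and whp $(A_1x)_{ij}^2\le C|b|^2\log n$ on all regular edges. It follows that $\|1_SA_1x\|_\Omega^2\le CC_0\|x\|_\Omega^2\log n/d=o(1)$. The remaining summands are symmetric to these.

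\textbf{Step 3.} \emph{Testing a certificate.} The events used so far do not depend on $Y$. Let $Y$ be as in (a), with $\delta'\le1$, and put $B=(\sqrt d/n)P_{T^\perp}Y$. It suffices to prove
\begin{equation}\label{goal}
\|B\|\ge\frac{2-\varepsilon'/2}{\sqrt{1-2s}} .
\end{equation}
We may assume $\|B\|\le c_0:=2/\sqrt{1-2s_0}$. Since $\|P_TY\|_F\le3n$, the vector $y=(d/n)(Y_e)_{e\in\Omega}$ has $\|y\|_\Omega\le c_0+o(1)$. Write $\approx$ for equality up to $O(\delta')+o(1)$, with constants depending on $\ell$ and $s_0$.

Since $YR=(P_TY)R$ and $MR=L\Sigma R^TR$, we have
$$\|(d/n)YR-dL\Sigma\|_F\le(\delta'+o(1))\,d\sqrt n .$$
Applying $R_iG_i^{-1}$ to the $i$th row of $(d/n)YR$, viewed as a column, gives the $i$th block of $Q_1y$. Also $\|R_iG_i^{-1}\|\le4/\sqrt d$. Hence $Q_1y$ is within $4\delta'+o(1)$ of the vector with entries
$$d\,v_j^TG_i^{-1}\Sigma u_i=\frac{d(1-h_{ij})}{d_i-r-2}(\mu+x^0)_{ij}=(1+o(1))(\mu+x^0)_{ij}.$$
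Thus $Q_1y\approx\mu+x^0$, and symmetrically $Q_2y\approx\mu+z^0$. The vector $\mu$ lies in the range of $Q_1$, and the last display shows that $x^0$ is within $o(1)$ of that range. By Step 1, $\ip{y}{\mu}_\Omega\approx1$ and $\ip{y}{x^0}_\Omega\approx\theta$.

If $x^{q+1}=A_\nu x^q$, then either $\nu=2$, or $\nu=1$ and $q\ge1$. In both cases $\ip{Q_\nu y}{x^q}_\Omega\approx0$, so \eqref{Asq} gives $\ip{y}{x^{q+1}}_\Omega\approx\theta\ip{y}{x^q}_\Omega$. The same holds for $z^q$. We conclude that
\begin{equation}\label{test}
\ip{y}{w}_\Omega\approx\|w\|_\Omega^2\approx b_\ell:=1+2\sum_{q=0}^\ell\theta^{q+1}.
\end{equation}
As $\ell\to\infty$, $b_\ell$ tends to $(1+\theta)/(1-\theta)=1/(1-2s)$, uniformly in $s\le s_0$.

Let $B'$ agree with $B$ on the regular edges and vanish elsewhere. Outside $\Omega$ we have $P_{T^\perp}Y=-P_TY$, and every entry of $B$ has modulus at most $c_0$. Therefore
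$$\|B-B'\|_F\le n^{o(1)},\qquad\|y-\sqrt dB'\|_\Omega=o(1).$$
The set $S=\{e:|B'_e|>\eta\}$ has maximum degree at most $c_0^2/\eta^2$. Let $B''$ be $B'$ with these entries removed. By Step 2, $\ip{\sqrt dB''}{w}_\Omega=\ip{y}{w}_\Omega+o(1)$. Now \eqref{test} and the Cauchy--Schwarz inequality give
\begin{equation}\label{light}
\|B''\|_F^2/n=\|\sqrt dB''\|_\Omega^2\ge b_\ell-O(\delta')-o(1).
\end{equation}

\textbf{Step 4.} \emph{From the Frobenius norm to the spectral norm.} The regular edges contain no cycle of length at most $2k$. So every closed walk in the expansion of $\operatorname{tr}(B'B'^T)^k$ uses each edge an even number of times and has nonnegative weight. Keep only the walks that use $k$ distinct edges outside $S$, twice each. They correspond to injective maps of rooted plane trees with $k$ edges, weighted by the squared entries of $B''$. The number of such trees is the Catalan number $\mathrm{Cat}_k$.

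For each tree, (F5) bounds the total weight of all maps from below by $n(\|B''\|_F^2/n)^k$. To bound the non-injective maps, order the vertices so that parents come first. There are at most $k^2$ pairs of vertices that can have the same image. Given the pair, sum over the images in reverse order. The later vertex of the pair contributes at most $\eta^2$, each other non-root vertex at most $c_0^2$, and the root contributes $n$. Hence
$$\operatorname{tr}(B'B'^T)^k\ge n\,\mathrm{Cat}_k\big[(\|B''\|_F^2/n)^k-k^2\eta^2c_0^{2k}\big].$$
On the other hand, the triangle inequality for the Schatten $2k$-norm gives
$$\big(\operatorname{tr}(B'B'^T)^k\big)^{1/2k}\le n^{1/2k}\|B\|+\|B-B'\|_F=n^{1/2k}(\|B\|+o(1)).$$
Recall that $\mathrm{Cat}_k^{1/2k}\to2$. Choose $k$ and $\ell$ large, and then $\eta$ and $\delta'$ small, depending only on $\varepsilon'$ and $s_0$. The last two displays and \eqref{light} give \eqref{goal}.
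\end{proof}

The upper bound uses the leave-one-out technique; see \cite{DC} for its use with dual certificates.

\begin{proof}[Proof of Proposition \ref{prop}\textup{(c)}]
By \eqref{extra}, $\|\Sigma\|^2\log n\to0$, $r\gg\log n$ and $d\ge r^5$. Gaussian concentration gives the following bounds whp. All rows of $E,F$ have squared norm at most $2r/n$, all rows and columns of $M$ have norm $(1+o(1))\sqrt n$, and $\|M\|_\infty\le C\sqrt{\log n}$. We condition on such $L,R$. Note that $\|P_T(e_ie_j^T)\|_F^2\le4r/n$.

Put $\Delta=p^{-1}P-I$ and $\lambda=\sqrt{r\log n/d}$. Then $r\lambda\sqrt{\log n}\le(\log n)/r\to0$. Let $\Delta_i$ be the part of $\Delta$ that acts on row $i$. By (F4), with $b=v=4r/d$, whp the operators $P_T\Delta P_T$ and $P_T(\Delta-\Delta_i)P_T$, for all $i$, have norm at most $C\lambda$. So $H$ is invertible and $\chi(M)^2\le2p=o(1)$. Define $Z,Z_i\in T$ by
$$P_T(I+\Delta)Z=M,\qquad P_T(I+\Delta-\Delta_i)Z_i=M .$$
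Then $N_*=P_{T^\perp}\Delta Z$ and $P_T(I+\Delta)(Z-Z_i)=-P_T\Delta_iZ_i$.

The matrix $Z_i$ is independent of row $i$ of $\Omega$. Apply (F4) to $P_T\Delta_iZ_i$, viewed as a sum of independent vectors, with $v=4rn\|Z_i\|_\infty^2/d$ and $b=2\sqrt{rn}\,\|Z_i\|_\infty/d$. Whp, for all $i$,
$$\|Z-Z_i\|_F\le2\|P_T\Delta_iZ_i\|_F\le C\lambda\sqrt n\,\|Z_i\|_\infty .$$
As $\|Z-Z_i\|_\infty\le2\sqrt{r/n}\,\|Z-Z_i\|_F$, it follows that $\|Z_i\|_\infty\le2\|Z\|_\infty$. We have $(P_TX)F=XF$ for all $X$, and row $i$ of $(\Delta-\Delta_i)Z_i$ is zero. Hence row $i$ of $(Z_i-M)F$ is zero. Writing $D=Z-M$, and repeating the argument for the columns, we obtain
$$\|DF\|_{2,\infty}+\|D^TE\|_{2,\infty}\le C\lambda\sqrt n\,\|Z\|_\infty .$$
Since $D\in T$,
$$D=(DF)F^T+E(D^TE)^T-(EE^TDF)F^T,\qquad\text{and}\qquad\|E^TDF\|\le\sqrt n\,\|DF\|_{2,\infty}.$$
Thus $D$ is a sum of three products $AB^T$ with $\|A\|_{2,\infty}\|B\|_{2,\infty}\le Cr\lambda\|Z\|_\infty$. In particular $\|D\|_\infty=o(\|Z\|_\infty)$. So $\|Z\|_\infty\le C\sqrt{\log n}$, and each of the three products of norms is $o(1)$.

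Let $J$ be the all-ones matrix. By (F3), $\|\Delta J\|$ and $\|\Delta M\|$ are both at most $(2+o(1))n/\sqrt d$. Schur's bound for entrywise products gives $\|\Delta(AB^T)\|\le\|\Delta J\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}$. Hence $\|\Delta D\|=o(n/\sqrt d)$, and
$$\|N_*\|\le\|\Delta M\|+\|\Delta D\|\le(2+o(1))\frac{\kappa\,\sigma_r(M)}{\sqrt d}\le\frac{1+o(1)}{\sqrt{1+\varepsilon}}\,\sigma_r(M).$$
This proves (c).
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

For fixed $\alpha\in(1,2)$ and $o(n^2)$ Gaussian measurements, the ridge term of PDR raises the threshold for local convergence near $M$ from about $2nr$ to $2nr+4n\kappa^2$. Between these two values, DR and Method 1 converge locally to $M$, while Method 2 fails from almost every initial point at every step-size. The same lower bound holds for matrix completion in model (C). The experiments on random matrices in \cite{BZ} have $\kappa^2$ close to $r$ and $m\ge8nr$, so they do not contradict this. It is suggestive that $m=8nr$ is the only case reported there in which Method 2 needs more iterations with $\alpha=1.7$ than with $\alpha=1.8$, although an asymptotic theorem proves nothing about that instance.

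Several questions remain. Our positive results are local, and for matrix completion they require \eqref{extra}. We have not proved that $m_*$ samples suffice for well-conditioned matrix completion. At a constant sampling ratio, only Theorem \ref{thm:stab} and the bound \eqref{crude} apply. Finally, the instability criterion compares $2-\alpha$ with $\chi$, so it leaves open whether letting $\alpha$ tend to $2$ with $n$ can keep the observed speed while avoiding the extra samples.

\end{document}
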